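# The cost of the warm restart in arc-search interior-point algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arc-search interior-point algorithms approximate a path along which the KKT residual shrinks linearly. Yang's recent algorithms also reset the equality multipliers to their least-squares values after every step. We determine what this warm restart can achieve when the arc is replaced by the path itself. Consider problems that are strongly geodesically convex on a constraint manifold of bounded extrinsic curvature, started at a strictly feasible point with least-squares multipliers. The worst-case number of iterations is exactly the least $N$ with $Q\le q_N$, where $q_0=0$, $q_{j+1}=q_j+\operatorname{arccot}q_j$, and $Q$ measures the initial error against the curvature. This number is $Q^2/2+O(\log Q)$. For the arc-search algorithms themselves, we construct problems in $n$ variables on which backtracking without the restart takes $O(\log(1/\epsilon))$ iterations. With the restart and the same initial point, arcs of any order that do not increase the merit function need $2^{\Omega(n)}$ iterations. From another initial point, only the algorithms with the restart terminate.

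## 1 Introduction

El-Bakry et al. [5] extended the primal-dual interior-point method to nonlinear optimization, with the squared KKT residual as the merit function. Yamashita, Iida and Yang [16] replaced the search line by an ellipse fitted to a homotopy path. Yang [17] then removed the third-order derivatives from the ellipse and added a *warm restart*, which resets the slack variables and the equality multipliers after every step. The restart is motivated by the extra reduction of the merit function, and is said to improve both speed and robustness [17, Remark 3.6]. The convergence theorem of [17] does not distinguish the algorithms with and without it.

Several limitations of related methods are known. Newton's method with a line search may stall near a singular Jacobian [4, 11], and many interior-point methods may stall at the boundary [15]. A residual test may force short steps [3], and piecewise linear descent paths may need exponentially many segments [9]. Turning points of homotopy paths are classical [2]. Multiplier updates have been compared through their local rates [14], and primal-dual initializations have been compared experimentally [13]. Higher-order extrapolation near a regular solution is analyzed in [7]. It is also known that least-squares multipliers turn the reduced Hessian of the Lagrangian into the Riemannian Hessian [1, 10], and we use this fact. The path-following methods of [8, 12] work directly on the manifold and carry no equality multipliers. We know of no earlier bound on the number of multiplier restarts that path-following requires.

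In this paper, we ask how much better arcs can improve the algorithms of [17]. We obtain three results.

(a) Suppose that the path is followed exactly between restarts, as a function of its parameter. For strongly geodesically convex problems with bounded curvature and a strictly feasible, restarted initial point, we find the exact worst-case iteration count (Theorem 3.1). One path always suffices if and only if $Q\le\pi/2$. In general about $Q^2/2$ are needed, because each path can end at a turning point.

(b) On one family of such problems, the restart raises the iteration count of the arc-search algorithm with backtracking from $O(\log(1/\epsilon))$ to $\Omega(Q^2)=2^{\Omega(n)}$ (Theorem 4.1). The lower bound allows arcs of any order and any step rule, provided that the merit function is tested before the restart, as in [17]. From a different initial multiplier, the algorithm without the restart never terminates, which contradicts [16, Theorem 4.1].

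(c) On a polynomial problem in three variables, the two new algorithms of [17] need a number of iterations exponential in the length of the data (Proposition 5.1).

Section 2 describes the problem and the algorithms. Section 3 analyzes exact path-following, and Section 4 analyzes the arc-search algorithms. Section 5 gives the polynomial example, and Section 6 concludes.

## 2 Problem description

Norms are Euclidean, and a superscript $k$ is an iteration index. The diagonal matrices formed from $s$ and $z$ are $S$ and $Z$. We consider

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\ge0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are $C^3$, and $p\ge1$. For $v=(x,y,w,s,z)$, let $\nabla_xL=\nabla f-\nabla h\,y-\nabla g\,w$. The KKT residual and the merit function are

$$F(v)=\big(\nabla_xL,\ h(x),\ g(x)-s,\ w-z,\ Zs\big),\qquad \phi(v)=\|F(v)\|^2 .$$

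An algorithm *terminates* when it finds $v^k$ with $\phi(v^k)\le\epsilon$. A *path from* $v$ is a continuous solution of

$$F(v(t))=tF(v),\qquad v(1)=v, \tag{2}$$

on a subinterval of $(0,1]$ containing $1$. The *restart* is the map

$$\mathcal R(v)=\big(x,\ \hat y(x,w),\ w,\ g(x),\ w\big),$$

where $\hat y(x,w)$ minimizes $\|\nabla_xL\|$ over $y$. It replaces $\nabla_xL$ by its orthogonal projection onto $T_x=\ker\nabla h(x)^{\rm T}$.

### 2.1 The arc-search algorithms

Let $\mu=z^{\rm T}s/p$, and let $\bar e$ have ones in the last block and zeros elsewhere. For a centering parameter $\sigma$, the search ellipse is

$$v(\alpha)=v-\dot v\sin\alpha+\ddot v(1-\cos\alpha),\qquad 0<\alpha\le\pi/2,$$

$$F'(v)\dot v=F(v)-\sigma\mu\bar e,\qquad F'(v)\ddot v=-F''(v)[\dot v,\dot v]. \tag{3}$$

Each algorithm selects an angle with $\phi(v^k(\alpha_k))<\phi(v^k)$. We refer to Algorithms 3.1–3.3 of [17] as follows.

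- **Algorithm I**, from [16], sets $v^{k+1}=v^k(\alpha_k)$.
- **Algorithm II** sets $v^{k+1}=\mathcal R(v^k(\alpha_k))$.
- **Algorithm III** is Algorithm II with the term $\nabla_x^3L\,\dot x\dot x$ omitted from (3).

The analysis in [17] uses four assumptions. The first three also suffice for the statement of [16, Theorem 4.1] when $\nabla h$ has full rank everywhere.

- (B1) The sequence $\{x^k\}$ is bounded.
- (B2) At $x^k$, the gradients of the $h_j$ and of the $g_i$ with $s_i^k=0$ have a Gram determinant bounded away from zero.
- (B3) The matrix $\nabla_x^2L+\nabla g\,S^{-1}Z\nabla g^{\rm T}$ has a bounded inverse on a specified subset $\Omega(\epsilon)$ of $\{\phi\le\phi(v^0)\}$.
- (B4) The derivative of $\phi(v^k(\alpha))$ is Lipschitz continuous in $\alpha$.

### 2.2 Geodesically convex problems

We study problems with the following properties, for some constants $\kappa,\lambda>0$.

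**Assumptions.** For every feasible $x$ and every $d\in T_x$:

- (G1) Regularity. The matrix $\nabla h(x)$ has full column rank.
- (G2) Curvature. For all $y$, we have $\big|\sum_i y_i\,d^{\rm T}\nabla^2h_i(x)d\big|\le\kappa\|\nabla h(x)y\|\,\|d\|^2$.
- (G3) Convexity. For all $w\ge0$, we have $d^{\rm T}\nabla_x^2L(x,\hat y(x,w),w)\,d\ge\lambda\|d\|^2$.

Condition (G2) bounds the second fundamental form of the manifold $\{h=0\}$. Condition (G3) says that the Riemannian Hessian of $f$ is at least $\lambda I$ and those of the $g_i$ are negative semidefinite [1, 10].

We call $v$ *admissible* if $h(x)=0$, $g(x)>0$, $w>0$ and $\mathcal R(v)=v$. For such a point, define

$$Q(v)=\kappa\left(\frac{\|\nabla_xL(v)\|}{\lambda}+\sqrt{\frac{z^{\rm T}s}{\lambda}}\right).$$

The bracket is a length, so $Q$ measures the error in units of the radius of curvature $1/\kappa$.

### 2.3 The form of the examples

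All our examples have $x=(u,\xi)\in\mathbb R\times\mathbb R^m$ and

$$f=f(u),\qquad h(x)=D(\xi-c(u)),\qquad g(x)\equiv1, \tag{4}$$

where $D$ is a positive diagonal matrix. The inequality is never active, so the boundary plays no part in the lower bounds. With $\eta=Dy$,

$$\nabla_xL=\big(f'(u)+\eta^{\rm T}c'(u),\ -\eta\big). \tag{5}$$

The space $T_x$ is spanned by $(1,c')$. After a restart, therefore,

$$\eta=-\frac{f'c'}{1+\|c'\|^2},\qquad \nabla_xL=\frac{f'\cdot(1,c')}{1+\|c'\|^2},\qquad \|\nabla_xL\|^2=\frac{f'^2}{1+\|c'\|^2}. \tag{6}$$

The last expression is a lower bound for $\|\nabla_xL\|^2$ at any multiplier.

Suppose that $f''\equiv1$ and $\|c'\|\equiv R$. Then $c'^{\rm T}c''=0$, so $\partial_u^2L=1$ after a restart. Since also $\|\nabla h\,y\|\ge\|\eta\|$, conditions (G1)–(G3) hold with

$$\lambda=\frac1{1+R^2},\qquad \kappa=\frac{\sup\|c''\|}{1+R^2}. \tag{7}$$

For any problem (4), the rows of (3) that belong to $h$ read $D(\dot\xi-c'\dot u)=h$ and $\ddot\xi-c'\ddot u=c''\dot u^2$. With $\delta=u(\alpha)-u$, they give

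$$h(x(\alpha))=(1-\sin\alpha)h(x)+D\big[c(u)+c'(u)\delta-c(u+\delta)+c''(u)\dot u^2(1-\cos\alpha)\big]. \tag{8}$$

Problems (4) have singular Hessians and so violate (B3). The next lemma restores (B3) without changing the iterates. It applies to all our examples.

**Lemma 2.1.** *Assume that $f'^2/(1+\|c'\|^2)\to\infty$ as $|u|\to\infty$. Add variables $\zeta\in\mathbb R^n$, constraints $\zeta=0$ with multiplier $\nu$, and the term $\zeta^{\rm T}x$ to the objective of (4). Start with $\zeta=0$, $\nu=x$ and $s=1$. Then the paths, ellipses and restarts are unchanged in the original variables, and so are $\phi$, $\kappa$ and $\lambda$. Conditions (B1)–(B3) hold for every run in which $\phi$ does not increase.*

**Proof.** The first block of $F$ becomes $\nabla_xL+\zeta$, and the new blocks are $x-\nu$ and $\zeta$. The new blocks are linear and initially zero, so (2) and (3) keep them zero. The restart also sets $\nu=x$. The tangent space becomes $T_x\times\{0\}$. This proves the first claim.

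Put $H=\nabla_x^2L$. The new Hessian is invertible everywhere, because

$$\begin{bmatrix}H&I\\ I&0\end{bmatrix}^{-1}=\begin{bmatrix}0&I\\ I&-H\end{bmatrix}.$$

On a sublevel set of the new merit function, $\zeta$, $h$ and the original $\nabla_xL$ are bounded. By (5) and (6), so are $y$ and $u$, and hence $\xi$ and $H$. This gives (B1) and (B3). Finally, $s^k=1$, and the Gram determinant in (B2) is at least $(\det D)^2$. ∎

## 3 The exact path-following algorithm

Higher-order arcs are meant to approximate the path (2) more closely. We first remove the approximation error altogether.

**Algorithm 3.1 (exact path-following with restarts).** Given $\epsilon>0$ and an admissible $v^0$, repeat for $k=0,1,2,\ldots$

1. If $\phi(v^k)\le\epsilon$, stop.
2. Select $t_k\in(0,1)$ and a path $v(t)$ from $v^k$ defined on $[t_k,1]$.
3. Set $v^{k+1}=\mathcal R(v(t_k))$.

In the next three lemmas, (G1)–(G3) hold and $v$ is a fixed admissible point. Write

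$$r=\nabla_xL(v),\qquad \omega_i=z_is_i,\qquad a=\frac{\kappa\|r\|}{\lambda},\qquad b=\kappa\sqrt{\frac{\sum_i\omega_i}{\lambda}}>0 .$$

Along a path from $v$, we have $h=0$, $s=g(x)$, $w=z$, $w_is_i=t\omega_i$ and $\nabla_xL=tr$. By continuity, $s$ and $w$ remain positive. Hence $\mathcal R(v(t))$ is admissible.

Let $P(t)$ be the orthogonal projector onto $T_{x(t)}$. Let $\theta(t)\in[0,\pi/2]$ be the angle between $r$ and $T_{x(t)}$, with $\theta=0$ if $r=0$. Then $\theta(1)=0$ and

$$Q(\mathcal R(v(t)))=ta\cos\theta+b\sqrt t. \tag{9}$$

The path is controlled by the quantity $\Lambda(t)=1-ta\sin\theta(t)$.

**Lemma 3.1.** *Where $\Lambda(t)>0$, the matrix $F'(v(t))$ is nonsingular and*

$$\kappa\Lambda\|x'(t)\|\le a\cos\theta+\frac b{2\sqrt t}. \tag{10}$$

**Proof.** The Hessians of $L$ at the multipliers $y$ and $\hat y$ differ by $\sum_i(\hat y_i-y_i)\nabla^2h_i$. Also, $\nabla h\,(\hat y-y)=t(I-P)r$ has norm $t\|r\|\sin\theta$. Thus (G2) and (G3) give

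$$d^{\rm T}\nabla_x^2L(v(t))\,d\ge\lambda\Lambda\|d\|^2\qquad(d\in T_{x(t)}). \tag{11}$$

A null vector of $F'$ has $d_x\in T_x$, $d_s=\nabla g^{\rm T}d_x$ and $d_w=d_z=-S^{-1}Zd_s$. The first block then gives $d_x^{\rm T}\nabla_x^2L\,d_x=d_s^{\rm T}d_w\le0$. Hence $d_x=0$, and the other components vanish by these equations and (G1). So $F'$ is nonsingular and the path is continuously differentiable.

Differentiating (2), we obtain

$$\nabla_x^2L\,x'-\nabla h\,y'-\nabla g\,w'=r,\qquad x'\in T_x,\qquad s'=\nabla g^{\rm T}x',\qquad w_is_i'+s_iw_i'=\omega_i.$$

Put $\ell_i=s_i'/s_i$. Multiplying the first equation by $x'$ and using (11) yields

$$\lambda\Lambda\|x'\|^2\le r^{\rm T}x'+\sum_i\omega_i(\ell_i-t\ell_i^2). \tag{12}$$

Here $r^{\rm T}x'\le\|r\|\|x'\|\cos\theta$ and $\ell_i-t\ell_i^2\le1/(4t)$. Since $\Lambda\le1$, the number $X=\kappa\Lambda\|x'\|$ satisfies $X^2\le aX\cos\theta+b^2/(4t)$. This implies (10). ∎

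Since $\Lambda(1)=1$, the implicit function theorem gives a maximal interval $(t_*,1]$, with $t_*\ge0$, on which the path exists and $\Lambda>0$. On this interval, $Q$ falls by at least the angle $\theta$.

**Lemma 3.2.** *For $t\in(t_*,1]$, we have $Q(\mathcal R(v(t)))+\theta(t)\le Q(v)$.*

**Proof.** Write $Pr=r-\nabla h\,\tilde y(t)$, so that $\|\nabla h\,\tilde y\|=\|r\|\sin\theta$. Because $\nabla h^{\rm T}Pr=0$,

$$\frac d{dt}\|Pr\|^2=-2(Pr)^{\rm T}\Big(\sum_i\tilde y_i\nabla^2h_i\Big)x'.$$

By (G2), the symmetric form on the right has norm at most $\kappa\|r\|\sin\theta$ on $T_x$. Therefore $|(\cos^2\theta)'|\le2\kappa\|x'\|\sin\theta\cos\theta$, and $|\theta'|\le\kappa\|x'\|$ wherever $0<\theta<\pi/2$. As $\theta$ is continuous, it follows that $\theta$ is locally Lipschitz and that the bound holds almost everywhere. By (10),

$$\frac d{dt}\big(ta\cos\theta+b\sqrt t+\theta\big)=a\cos\theta+\frac b{2\sqrt t}+\Lambda\theta'\ge0$$

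almost everywhere. Integrate from $t$ to $1$ and use (9). ∎

Define $\psi(q)=q+\operatorname{arccot}q$ for $q\ge0$. This function is strictly increasing, and $\psi(0)=\pi/2$.

**Lemma 3.3.** *Either the path from $v$ exists on $(0,1]$, or there are $t_j\in(t_*,1]$ such that $Q(\mathcal R(v(t_j)))$ converges to a number $\bar Q$ with $\psi(\bar Q)<Q(v)$.*

**Proof.** Suppose first that $\inf\Lambda>0$ and $t_*>0$. By (10), $x'$ is bounded, so $x(t)$ has a feasible limit as $t\downarrow t_*$. The sum in (12) is then bounded below, and each of its terms is bounded above. Hence every $\ell_i=(\ln s_i)'$ is bounded, and $s(t)$ has a positive limit. It follows that $w(t)$ converges, and by (G1) so does $y(t)$. At the limit $\Lambda>0$, so $F'$ is nonsingular and the path continues below $t_*$. This contradicts maximality. Thus $\inf\Lambda>0$ implies $t_*=0$.

Now suppose that $\inf\Lambda=0$. Choose $t_j\to\bar t$ with $\Lambda(t_j)\to0$ and $\theta(t_j)\to\bar\theta$. Then $\bar ta\sin\bar\theta=1$, and (9) converges to

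$$\bar Q=\cot\bar\theta+b\sqrt{\bar t}>\cot\bar\theta.$$

Hence $\operatorname{arccot}\bar Q<\bar\theta$. By Lemma 3.2, $\psi(\bar Q)<\bar Q+\bar\theta\le Q(v)$. ∎

The next lemma shows that a wide helix leaves no room in this estimate.

**Lemma 3.4.** *Consider (4) with $f=u^2/2$, $c(u)=R(\cos u,\sin u)$ and $D=I$. Let $q\ge0$, $\delta>0$ and $R^2>\sqrt{1+q^2}/\delta$. Every path from an admissible point with $u=u_0\ge\psi(q)+\delta$ stays in the region $u>q+\delta$.*

**Proof.** By (5) and (6), equation (2) gives $\eta(t)=-tu_0c'(u_0)/(1+R^2)$ and

$$(1+R^2)u=tu_0\big(1+R^2\cos(u_0-u)\big).$$

Put $u_*=u_0-\operatorname{arccot}q$, so that $u_*\ge q+\delta$. On $[u_*,u_0]$, the displayed equation defines $t$ as a smooth function $T(u)$, with $T(u_0)=1$. The sign of $T'(u_*)$ is that of

$$1+R^2\cos(u_0-u_*)-R^2u_*\sin(u_0-u_*)=1-R^2\frac{u_*-q}{\sqrt{1+q^2}}<0.$$

Suppose that the path reaches $u_*$, and let $t_1$ be the largest parameter at which it does. The path takes the value $u_0$ only at $t=1$, so $u(t)$ maps $[t_1,1]$ onto $[u_*,u_0]$. Since $T(u(t))=t$, this continuous map is injective and therefore increasing. Its inverse $T$ is then increasing, which contradicts $T'(u_*)<0$. ∎

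Let $q_0=0$ and $q_{j+1}=\psi(q_j)$, so that $q_1=\pi/2$, $q_2\approx2.138$ and $q_3\approx2.575$. As $\psi(q)>q$ for all $q$, we have $q_j\to\infty$. We can now state the first main result.

**Theorem 3.1.** *Let $Q_0>0$, and let $N$ be the least integer with $Q_0\le q_N$.*

*(i) Assume (G1)–(G3), and let $v^0$ be admissible with $Q(v^0)\le Q_0$. For every $\epsilon>0$, the $t_k$ can be selected so that Algorithm 3.1 terminates within $N$ iterations.*

*(ii) There are an analytic problem in three variables satisfying (G1)–(G3), an admissible $v^0$ with $Q(v^0)=Q_0$, and an $\epsilon>0$ for which no run of Algorithm 3.1 terminates in fewer than $N$ iterations.*

*(iii) As $Q_0\to\infty$, we have $N=\frac12Q_0^2+O(\log Q_0)$.*

**Proof.** (i) Suppose that $Q(v^k)\le q_j$. If the path from $v^k$ exists on $(0,1]$, one more iteration suffices, because $\phi(\mathcal R(v(t)))\le t^2\phi(v^k)$. Otherwise Lemma 3.3 gives $\psi(\bar Q)<q_j=\psi(q_{j-1})$, so $\bar Q<q_{j-1}$. This is impossible for $j=1$. For $j>1$, it allows a choice of $t_k$ with $Q(v^{k+1})<q_{j-1}$. The claim follows by induction.

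(ii) Put $\delta=Q_0-q_{N-1}>0$, and take the problem of Lemma 3.4 with $R^2>\sqrt{1+Q_0^2}/\delta$. By (6) and (7), an admissible point has $Q(v)=\gamma(|u|+\sqrt z)$, where $\gamma=R/\sqrt{1+R^2}$. Choose $u^0=Q_0$ and $z^0=(Q_0/\gamma-Q_0)^2$, so that $Q(v^0)=Q_0$. Lemma 3.4 gives $u^k\ge q_{N-1-k}+\delta$ for $0\le k\le N-1$. For these $k$, we have $\phi(v^k)\ge\delta^2/(1+R^2)$. Take any smaller $\epsilon$.

(iii) Since $\operatorname{arccot}q=1/q+O(q^{-3})$, we have $q_{j+1}^2-q_j^2=2+O(q_j^{-2})$. This gives first $q_j^2\sim2j$ and then, by summation, $q_j^2=2j+O(\log j)$. ∎

**Remark 3.1.** For $Q_0>\pi/2$, no path from $v^0$ in (ii) extends to $(0,1]$, so a restart is indispensable. By Lemma 2.1, part (ii) also holds in six variables with (B1)–(B3) satisfied.

## 4 Complexity analysis of the arc-search algorithms

An arc may leave the path and jump past a turning point, so Theorem 3.1 does not by itself bound Algorithms I–III. We now prove a lower bound of the same order for a class of methods that contains them. As in [15], the class is defined by linear equations that its steps satisfy.

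Call $\tilde v$ a *consistent step* from $v$ if there is a $\tau\in[0,1]$ such that

$$F_i'(v)(\tilde v-v)=-\tau F_i(v)$$

for every component $F_i$, outside the block $Zs$, that is affine in a neighborhood of $v$. Damped Newton steps are consistent. So are the ellipses of Algorithms I–III, with $\tau=\sin\alpha$ and any centering. So are Taylor arcs of every order, since all higher derivatives of the path lie in the kernel of these $F_i'(v)$.

In a *monotone run*, each iteration selects a consistent step $\tilde v^k$ from $v^k$ with $\phi(\tilde v^k)\le\phi(v^k)$. The run is *with restarts* if always $v^{k+1}=\mathcal R(\tilde v^k)$, and *without restarts* if always $v^{k+1}=\tilde v^k$.

The idea of the proof is as follows. A restart lowers $\phi$ in proportion to the squared angle through which the tangent has turned, and the total decrease cannot exceed $\phi(v^0)$. A long sequence of turns must therefore be taken in small steps.

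### 4.1 The problem

Fix a nondecreasing $C^\infty$ function $\beta$ equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. Let $b_0,\ldots,b_J$ be unit vectors, with consecutive ones orthogonal. Their *tour* is the smooth curve of unit vectors

$$t\mapsto b_j\cos\beta(t-j)+b_{j+1}\sin\beta(t-j),\qquad j\le t\le j+1,$$

extended by constants outside $[0,J]$.

Let $K=600$, let $J\ge K$ be an integer, and put $l=\lceil16\ln(J+1)\rceil$. There are $J+1$ unit vectors in $\mathbb R^l$ whose pairwise inner products are at most $1/2$ in absolute value. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the probability of failure by $J(J+1)e^{-l/8}<1$. Place the $j$-th vector in block $j\bmod3$ of $\mathbb R^{3l}$ and call the result $b_j$.

Let $E$ be the tour of $b_0,\ldots,b_J$. Let $G$ be the tour of the standard basis of $\mathbb R^{K+1}$, numbered from $0$ to $K$. Problem $P_J$ is (4) with

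$$f=\tfrac12(u-2)^2,\qquad c(u)=\frac1{\sqrt2}\int_0^u\big(E(Jt),\,G(Kt)\big)\,dt,\qquad D=\operatorname{diag}\big(J^{-1}I_{3l},\ 7K\,I_{K+1}\big).$$

The block $E$ makes the tangent turn, and the block $G$ prevents long jumps. The problem has $n=O(\log J)$ variables, and

$$\|c'\|\equiv1,\qquad \sup\|c''\|=\Theta(J),\qquad \sup\|Dc''\|=O(1). \tag{13}$$

By (7), it satisfies (G1)–(G3) with $\lambda=1/2$ and $\kappa=\Theta(J)$.

We use two initial points. The point $v_{\rm zero}$ has $x=0$, $y=0$, $s=1$ and $w=z=1/4$. The point $v_{\rm ls}=\mathcal R(v_{\rm zero})$ is admissible, and $Q(v_{\rm ls})=\Theta(J)$. Their merit values are $4+\frac1{16}$ and $2+\frac1{16}$.

In a monotone run from either point, the affine rows of $F$ give

$$s=1,\qquad w=z,\qquad \tilde\eta^k=(1-\tau_k)\eta^k. \tag{14}$$

A restart therefore changes only $y$, and $\phi<9/2$ throughout. By (6), $\phi\ge(u-2)^2/2$. Termination with $\epsilon<1/2$ thus requires $u>1$.

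### 4.2 Bounds on the number of iterations

Let $\bar u$ be the point of $[0,1]$ nearest to $u$.

**Lemma 4.1.** *Every monotone run from $v_{\rm zero}$ or $v_{\rm ls}$ satisfies $\bar u^{k+1}-\bar u^k<3/K$.*

**Proof.** Suppose not, and put $i=\lfloor K\bar u^k\rfloor+2$. Then $u^k<(i-1)/K$, $u^{k+1}\ge(i+1)/K$ and $i\le K-1$. Consider coordinate $i$ of the block $G$. The corresponding function $c_i$ vanishes for $u\le(i-1)/K$. For $u\ge(i+1)/K$, it equals

$$\frac1{\sqrt2K}\int_0^1(\sin\beta+\cos\beta)\,dt\ge\frac1{\sqrt2K}.$$

Thus $h_i=7K\xi_i$ near $x^k$, and consistency gives $\xi_i^{k+1}=(1-\tau_k)\xi_i^k$. Since $|h_i(x^k)|<3/\sqrt2$, we obtain $|h_i(x^{k+1})|>4/\sqrt2$. This contradicts $\phi<9/2$. ∎

We measure progress by the turning angle $\Phi(u)=\sum_{j=0}^{J-1}\beta(Ju-j)$. It is nondecreasing, depends only on $\bar u$, and goes from $0$ to $J\pi/2$.

**Lemma 4.2.** *Let $\eta$ be a multiple of $c'(u_0)$, and put $\Delta=|\Phi(u)-\Phi(u_0)|$. At the point $u$,*

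$$\|\nabla_xL\|^2\ge(u-2)^2\left(\frac12+\min\Big\{\frac1{16},\frac{\Delta^2}{8\pi^2}\Big\}\right).$$

**Proof.** Put $C=c'(u)^{\rm T}c'(u_0)$ and $A=E(Ju)^{\rm T}E(Ju_0)$. Minimizing (5) over the multiples of $c'(u_0)$ gives $\|\nabla_xL\|^2\ge(u-2)^2/(1+C^2)$. Since $|C|\le(1+|A|)/2$,

$$\frac1{1+C^2}\ge\frac12+\frac{1-C^2}4\ge\frac12+\frac{1-|A|}8.$$

It remains to show that $1-|A|\ge\min\{1/2,\Delta^2/\pi^2\}$. Consider the cells $[j,j+1]$ that contain $J\bar u$ and $J\bar u_0$.

If the cells coincide, then $A=\cos\Delta$ with $\Delta\le\pi/2$. If they are adjacent, then $A=\cos\Delta_1\cos\Delta_2$ with $\Delta_1,\Delta_2\in[0,\pi/2]$ and $\Delta_1+\Delta_2=\Delta$. In both cases $0\le A\le\cos^2(\Delta/2)$, so $1-|A|\ge\sin^2(\Delta/2)\ge\Delta^2/\pi^2$.

Otherwise the two cells involve four distinct vectors $b_j$. By the block structure, the $2\times2$ matrix of inner products between the two pairs has at most one nonzero entry in each row and column. Its norm is at most $1/2$, so $|A|\le1/2$. ∎

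**Lemma 4.3.** *A monotone run with restarts from $v_{\rm zero}$ or $v_{\rm ls}$ needs at least $J^2/576$ iterations to reach $u>1$.*

**Proof.** Let $N$ be the first index with $u^N>1$, and put $\Delta_k=|\Phi(u^{k+1})-\Phi(u^k)|$. By (6) and (14), $\tilde\eta^k$ is a multiple of $c'(u^k)$, also for $k=0$. The restart lowers $\|\nabla_xL\|^2$ to $(u^{k+1}-2)^2/2$. Lemma 4.2 bounds this reduction from below, and the reductions add up to less than $9/2$. Hence

$$\sum_{k=0}^{N-2}\min\Big\{\frac1{16},\frac{\Delta_k^2}{8\pi^2}\Big\}\le\frac92.$$

Call a step exceptional if it is the last step or if its term in this sum equals $1/16$. There are at most $73$ such steps. We have $\Phi(u+1/J)-\Phi(u)\le\pi/2$ for all $u$. By Lemma 4.1, one step therefore increases $\Phi$ by at most $\frac\pi2\lceil3J/K\rceil\le2\pi J/K$.

The exceptional steps contribute at most $146\pi J/600<\pi J/4$ of the total $\pi J/2$. The other steps thus satisfy $\sum\Delta_k\ge\pi J/4$ and $\sum\Delta_k^2\le36\pi^2$. The Cauchy–Schwarz inequality gives $N\ge J^2/576$. ∎

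For the upper bounds we fix a step rule, which we call *backtracking*. Let $\delta_1\in(0,1)$, $\rho\in(0,1/2)$ and $\sigma_k\in[0,1/8]$. Take the first of the angles $\pi/2,\pi/4,\ldots$ that passes the following tests from [17].

- (T1) On $[0,\alpha]$, the ellipse satisfies $w\ge\delta_1w^k$ and $g(x)\ge\delta_1s^k$.
- (T2) $\phi(v^k(\alpha))\le\phi(v^k)+\rho\,\phi_k'\sin\alpha$, where $\phi_k'$ is the derivative of $\phi(v^k(\alpha))$ at $\alpha=0$.
- (T3) $\min(Z(\alpha)s(\alpha))\ge\frac12\min(Z^0s^0)\,\phi(v^k(\alpha))/\phi(v^0)$.

The constants below depend only on $\beta$, $\delta_1$ and $\rho$.

**Lemma 4.4.** *Let $v^k$ be an iterate of Algorithm I, II or III with backtracking, started at $v_{\rm zero}$ or $v_{\rm ls}$. Suppose that $\eta^k=-\frac\chi2(u^k-2)c'(u^k)$ with $\chi\in\{0,1\}$, and put $W=1+\chi J^2\phi(v^k)$. Then the iteration is well defined, and $\phi(v^{k+1})\le(1-a_1/W)\phi(v^k)$ for a constant $a_1>0$.*

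**Proof.** Drop the index $k$ and put $e=u-2$, so that $e^2\le2\phi\le9$. Since $\eta^{\rm T}c''=0$, the systems (3) have unique solutions, found by substitution:

$$\dot\eta=\eta,\qquad \dot u=e,\qquad \dot z=(1-\sigma)z,\qquad \ddot\eta=0,\qquad \ddot z=0.$$

In Algorithms I and II, $\ddot u=-e^2\eta^{\rm T}c'''=-\frac\chi2e^3\|c''\|^2$, because $c'^{\rm T}c'''=-\|c''\|^2$. In Algorithm III, $\ddot u=0$. In either case $\ddot u=O(|e|W)$.

Let $\tau=\sin\alpha\le1/W$. Since $1-\cos\alpha\le\tau^2$, we have $\delta=u(\alpha)-u=O(|e|\tau)$. From (5), (13) and $\|c'\|\equiv1$,

$$\partial_uL(v(\alpha))-(1-\tau)\partial_uL(v)=\ddot u(1-\cos\alpha)+(1-\tau)\frac{\chi e}4\|c'(u+\delta)-c'(u)\|^2=O(|e|W\tau^2).$$

From (8) and (13), $h(x(\alpha))-(1-\tau)h(x)=O(e^2\tau^2)$. The product $zs$ is multiplied by $1-(1-\sigma)\tau$, and the remaining rows of $F$ by $1-\tau$. Consequently,

$$\|F(v(\alpha))\|\le\big(1-\tfrac78\tau+O(W\tau^2)\big)\|F(v)\|.$$

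Hence there is a constant $a_0\in(0,1-\delta_1]$ such that $\phi(v(\alpha))\le(1-\tau)\phi(v)$ whenever $\tau\le a_0/W$.

All such angles pass the tests. Test (T1) holds because $z(\alpha)\ge(1-\tau)z$. For the same reason $z/\phi$ does not decrease, and the inequality in (T3) already holds at $v$, so (T3) holds. Test (T2) holds because $\phi_k'=-2\phi+2\sigma z^2$ lies in $[-2\phi,-\frac74\phi]$.

The accepted angle therefore has $\sin\alpha\ge a_0/(2W)$. Test (T2) gives the claim with $a_1=7\rho a_0/8$, and a restart can only lower $\phi$ further. ∎

The second main result follows from these lemmas.

**Theorem 4.1.** *Let $J\ge600$ and $0<\epsilon<1/2$, and consider the problem $P_J$ in $n=O(\log J)$ variables.*

*(i) From $v_{\rm zero}$, Algorithm I with backtracking terminates in $O(\log(1/\epsilon))$ iterations, uniformly in $J$.*

*(ii) From $v_{\rm zero}$ or $v_{\rm ls}$, every monotone run with restarts needs at least $J^2/576=2^{\Omega(n)}$ iterations to terminate. This includes Algorithms II and III with any centering and any angles that decrease $\phi$. With backtracking, both terminate in $O(J^2+\log(1/\epsilon))$ iterations.*

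*(iii) From $v_{\rm ls}$, no monotone run without restarts terminates. This includes Algorithm I.*

**Proof.** (i) By (14), $\eta^k=0$ for all $k$. Apply Lemma 4.4 with $W=1$.

(ii) The lower bound is Lemma 4.3. By (6), Lemma 4.4 applies to every iterate of Algorithms II and III with backtracking, and $W\le1+J^2\phi$. The quantity $\ln\phi+J^2\phi$ therefore decreases by at least $a_1$ per iteration. This gives the upper bound.

(iii) By (14), every $\eta^k$ is a multiple of $c'(0)$. Suppose that $k$ is the first index with $u^k\ge2/J$. Then $\Phi(u^k)\ge\pi$, and Lemma 4.1 gives $u^k<5/K$. By Lemma 4.2,

$$\phi(v^k)\ge\tfrac9{16}\big(2-\tfrac1{120}\big)^2>2.2>\phi(v_{\rm ls}),$$

a contradiction. Hence $u^k<2/J$ for all $k$. ∎

**Remark 4.1.** After the extension of Lemma 2.1, all these runs of Algorithms I–III satisfy (B1)–(B3). The backtracking runs in (i) and (ii) also satisfy (B4) with a constant independent of $k$, since $v^k$, $\dot v^k$ and $\ddot v^k$ are bounded. The exponential slowdown thus occurs under all four assumptions (B1)–(B4).

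**Remark 4.2.** Part (iii), with Lemma 2.1, is a counterexample to [16, Theorem 4.1]. The proofs of [16, Lemma 4.3] and [17, Lemma 4.7] infer that $\nabla h^{\rm T}\bar L^{-1}\nabla h$ is invertible, where $\bar L$ is the matrix in (B3). This is valid for definite $\bar L$, but not in general. Part (iii) also contradicts [17, Theorem 4.1] for Algorithm I if the constant in (B4) may depend on $k$. We do not claim that this run satisfies (B4) with a uniform constant.

**Remark 4.3.** The weight $J^{-1}$ in $D$ is used only in the upper bounds. The lower bound in (ii) and the failure in (iii) persist when it is replaced by $1$. The condition number of $\nabla h$ is then bounded independently of $J$.

## 5 A small polynomial problem

The same mechanism appears with explicit polynomial data. For an integer $M$, consider

$$\min\ \tfrac12(u^2+u^4)-M\big(u+\tfrac23u^3\big)\quad\text{s.t.}\quad \xi_1-u^2=0,\quad \xi_2-\tfrac23u^3=0, \tag{15}$$

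with $g\equiv1$. The feasible set is a Pythagorean-hodograph cubic [6], with $1+\|c'\|^2=(1+2u^2)^2$. Since $f'=(1+2u^2)(u-M)$, a restart leaves $\|\nabla_xL\|=|u-M|$. The only KKT point is the global minimizer, at $u=M$.

**Proposition 5.1.** *Let $M$ be sufficiently large and $\epsilon\le1$. Start (15) at $x=0$, $y=0$, $w=s=z=1$, and allow any centering and any angles that decrease $\phi$. Then Algorithm I never terminates, and Algorithms II and III need at least $M/2430$ iterations.*

**Proof.** Throughout a run, $(u-M)^2\le\phi\le M^2+1$. Hence $u\ge-1$ and $\|h\|\le\sqrt2M$, and termination requires $u>2$. Let $N$ be the first index with $U=u^N>2$.

Multiply (8) by the vector $(-2u,1)$, which is orthogonal to $c''(u)$. The bracket reduces to $-\frac23\delta^3$. For $|u|\le2$, this gives $\frac23|\delta|^3\le2\sqrt{34}M$. Therefore $U\le2+3M^{1/3}\le M/2$.

In Algorithm I, $y^k=0$ for all $k$. Then $\phi(v^N)\ge f'(U)^2\ge(9M/2)^2$, which is impossible.

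In Algorithms II and III, the multiplier on the $k$-th ellipse is a multiple of $(1,u^k)$. Thus $\nabla_xL$ is orthogonal to $(0,-u^k,1)$ before the restart. Write $u=u^{k+1}$. The restart replaces $\nabla_xL$ by its projection $(u-M)(1,2u,2u^2)/(1+2u^2)$, and lowers $\phi$ by the squared norm of the change. If $k<N$ and $u\ge1$, the component along $(0,-u^k,1)$ shows that this reduction is at least

$$\frac{4u^2(M-u)^2(u-u^k)^2}{(1+(u^k)^2)(1+2u^2)^2}\ge\frac{M^2}{45}\Big(\frac{u-u^k}{u}\Big)^2.$$

The total reduction up to iteration $N$ is at most $M^2+1-(M-U)^2\le2MU$. Hence

$$\sum_{k<N,\ u^{k+1}\ge1}\Big(\frac{u^{k+1}-u^k}{u^{k+1}}\Big)^2\le\frac{90U}M.$$

The last term is at least $(1-2/U)^2$, and the right side tends to zero as $M\to\infty$. So $U\le3$ for large $M$, and the squared increments of $u$ in this sum add up to at most $2430/M$. These increments include all steps after the last iterate with $u<1$, so their absolute values add up to at least $1$. The Cauchy–Schwarz inequality completes the proof. ∎

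The data of (15) have $O(\log M)$ bits. With Lemma 2.1, this shows that under (B1)–(B3), Algorithms II and III have no iteration bound polynomial in the length of the input, even for quartic problems in six variables.

## 6 Conclusions

With the warm restart, exact path-following solves every problem satisfying (G1)–(G3) from every admissible point. Its worst-case iteration count is given exactly by the recursion $q_{j+1}=q_j+\operatorname{arccot}q_j$ and grows like $Q^2/2$. Arc-search algorithms of any order obey a lower bound of the same order. The restart can be necessary for termination, and it can also slow the algorithm exponentially, although in our examples it never increases the merit function.

The upper bound of Theorem 3.1 requires a feasible initial point, and our upper bounds for the ellipse concern only the problems $P_J$. The lower bounds do not cover methods that test the merit function after the restart or that accept temporary increases. These are the natural changes to examine next.
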